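# A NULL SPACE TRUST REGION TECHNIQUE FOR GAUSSIAN POLYNOMIAL CONSTRAINTS, WITH AN APPLICATION TO THE REAL FORM OF SMALE'S 17TH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized method that alternates damped normal steps with short null space steps is proposed for solving $m$ real homogeneous polynomial equations on the unit sphere of $R^n$. The equations are independent Gaussian (Kostlan) polynomials with degrees between $2$ and $n^2$. No rank assumption is made on the Jacobian. For $m\le n-C\log n$, we prove that $O(\log n)$ Jacobian evaluations give, with probability $1-O(1/n)$, a point from which Newton's method converges quadratically. For every $m\le n-1$, such a point is found with $n^{O(\log n)}$ evaluations and probability $1-O(1/\log n)$. In the real number model, the latter cost is polynomial in the input size if some degree is at least $\ln n$.

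## 1. Introduction

Consider the nonlinear equality constraints
$$c(x)=0,\qquad \|x\|=1, \tag{1.1}$$
where $c:R^n\to R^m$ and the number of degrees of freedom is $t=n-1-m\ge0$.

Trust region methods for constrained optimization combine a normal step, which reduces $\|c\|$, with a step in the null space of the Jacobian. Zhu [1] proved global convergence of such a method by assuming that the Jacobian has full rank on a convex set containing all the iterates. The progress guaranteed by his normal step is proportional to the least singular value. Without a rank assumption, one must allow convergence to infeasible stationary points (see [2], [3]) or impose a substitute, such as a Polyak–Łojasiewicz inequality [4].

Since real quadratic feasibility is NP-hard, it is natural to ask about typical constraints. Can a method of this kind reach a regular feasible point with no rank assumption, and how many degrees of freedom does it need?

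The standard model of typical polynomial constraints is the Kostlan distribution
$$c_i(x)=d_i^{-1/2}\sum_{|\alpha|=d_i}\Big(\frac{d_i!}{\alpha!}\Big)^{1/2}g_{i,\alpha}\,x^\alpha,\qquad i=1,\dots,m, \tag{1.2}$$
where the $g_{i,\alpha}$ are independent $N(0,1)$ variables. The factor $d_i^{-1/2}$ is only a normalization. The input size $N$ is the number of coefficients, and we put $D=\max_i d_i$.

For $t=0$, finding a zero approximately in time polynomial in $N$ is the real form of Smale's 17th problem [5]. The complex form was solved through the work of Beltrán and Pardo [6], Bürgisser and Cucker [7], and Lairez [8]. Their homotopy methods do not carry over, because real solutions can disappear along a homotopy.

To our knowledge, the best result over the reals is due to Montanari and Subag [9]. They find a zero in polynomial time, with high probability, in two cases: when $D\le n^2$ and $t$ is at least of order $\sqrt{n\log n}$, and when $D>n^2$ and $t=0$.

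In this paper we prove the following for the model (1.2), with $2\le d_i\le n^2$ and $n$ large.

* If $t\ge C\log n$, then $O(\log n)$ evaluations of $c$ and its Jacobian, and $O(n^3\log n)$ further operations, give an approximate zero with probability $1-O(1/n)$ (Theorem 3.6).
* For every $t\ge0$, an approximate zero is found in $n^{O(\log n)}N$ operations with probability $1-O(1/\log n)$. This is polynomial in $N$ when $D\ge\ln n$ (Theorem 3.7 and Corollary 4.3).

Thus the number of degrees of freedom falls from $\sqrt{n\log n}$ to $\log n$, and the degree needed for polynomial time at $t=0$ falls from $n^2$ to $\ln n$. For $t=0$ and bounded degrees, our bound is only quasi-polynomial.

The idea is as follows. A damped normal step leaves a residual concentrated on the small singular values of the Jacobian. A run of short null space steps hardly changes this residual, but it changes the Jacobian enough to move most of the residual onto larger singular values. The next normal step then removes it. A bounded number of steps gains a constant factor, however ill-conditioned the Jacobian is.

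Several ingredients are borrowed. Orthogonal increments were used by Subag [10] and in [9], and successive Gaussian conditioning follows Bolthausen [11]. Choosing directions that cancel cross terms is a device of Kipnis, Patarin and Goubin [12] for underdetermined quadratic systems. The normal step is the Levenberg–Marquardt step. Lemma 3.3 uses the usual resolvent argument for sample covariance matrices (see [13]).

The method is described in Section 2. Its global convergence is proved in Section 3, and Section 4 gives the local rate and the total cost.

## 2. Algorithm

We begin with notation. Let $\|\cdot\|$ be the Euclidean or spectral norm, and let $J(x)$ be the $m\times n$ Jacobian of $c$. For a unit vector $x$, let $\sigma(x)$ be the $m$-th singular value of the restriction of $J(x)$ to $x^\perp$. We call $x$ an *approximate zero* if
$$\|c(x)\|\le n^{-20},\qquad \sigma(x)\ge n^{-6}. \tag{2.1}$$
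This can be tested directly, and Section 4 justifies the name. We count arithmetic operations, comparisons, square roots and standard Gaussian draws at unit cost.

Set
$$b=2^9,\quad \kappa=2^{18},\quad L=\lceil\ln n\rceil,\quad t_0=2^{17}\kappa^4L,\quad \nu=n-t_0,\quad m_0=n-2t_0 .$$
No attempt is made to optimize the constants. The algorithm is stated for $m=m_0$, and other values of $m$ will be reduced to this one.

For $j\ge0$, define the trust region radius $\Delta_j$, the weights $\Omega_j=\mathrm{diag}(\omega_{j,i})$ with $\omega_{j,i}>0$, and the damping parameter $\mu_j$ by
$$\Delta_j^2=\frac{2^{-j}}{\kappa\sqrt L},\qquad \omega_{j,i}^2=1-\Big(1+\frac{\Delta_j^2}{\kappa}\Big)^{-\kappa^2(d_i-1)},\qquad \mu_j=\max\Big\{\frac{\mathrm{tr}\,\Omega_j^2}{18b^2},\frac{t_0}{2b}\Big\}. \tag{2.2}$$
As a function of $\Delta_j^2$, the number $\omega_{j,i}^2$ is concave and vanishes at zero. Hence
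$$\Omega_{j-1}^2\preceq2\Omega_j^2,\qquad \mu_{j-1}\le2\mu_j. \tag{2.3}$$

The last $t_0$ variables are kept at zero, so the algorithm works in $R^\nu$. Each move has the form
$$x_k=\frac{x_{k-1}+p_k}{\|x_{k-1}+p_k\|},$$
where $p_k$ is orthogonal to $x_0$ and to all earlier steps. We write
$$v_0=x_0,\qquad v_k=p_k/\|p_k\|,\qquad S_k=\mathrm{span}(v_0,\dots,v_k).$$
Let $P_k$ be the orthogonal projector of $R^\nu$ onto $S_k^\perp$. Using only the first $\nu$ columns of $J$, put
$$A_k=J(x_k)P_k,\qquad Z_k=\{p\in S_k^\perp:A_kp=0\}.$$
A *random vector* of given length in a subspace is obtained by projecting a new standard Gaussian vector onto the subspace and rescaling it. We call these Gaussian vectors the *draws*.

**Random Null Space Algorithm (RNSA).**

*Step 0.* Choose a random unit vector $x_0\in R^\nu$.

*Step 1 (opening).* For $k=1,\dots,\kappa^2L-1$, move by a random vector of length $k^{-1/2}$ in the subspace of $S_{k-1}^\perp$ annihilated by the first $m-\lceil\sqrt n\rceil$ rows of $A_{k-1}$. Set $j=1$.

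*Step 2 (composite step).* At the current point $x_k$, compute
$$y=-A_k^T\big(A_kA_k^T+\mu_{j-1}\Omega_{j-1}^2\big)^{-1}c(x_k). \tag{2.4}$$
If $\|y\|>\Delta_j$, replace $y$ by $0$. Move by $y+z$, where $z$ is a random vector in $Z_k$ with $\|z\|^2=\Delta_j^2-\|y\|^2$.

*Step 3 (null space steps).* Make $\kappa^2$ moves, each by a random vector of length $\Delta_j/\sqrt\kappa$ in the current space $Z_k$.

*Step 4.* If $j=64L$, return the current point. Otherwise increase $j$ by one and go to Step 2.

Steps 2 and 3 form *cycle $j$*, and the opening is cycle $0$. Let $k_j$ be the last index of cycle $j$, and put $K=k_{64L}$. Then
$$K+1\le66\kappa^2L\le t_0/4,\qquad \dim Z_k\ge t_0/2,$$
so the algorithm is well defined. Since $y\perp Z_k$, the composite step has length exactly $\Delta_j$. In particular, all step lengths are deterministic.

## 3. Global Convergence

The following assumptions hold in the rest of the paper.

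**Assumption A1.** The constraints have the distribution (1.2).

**Assumption A2.** The degrees satisfy $2\le d_i\le n^2$, and $n$ exceeds a sufficiently large absolute constant.

Probabilities refer to both the constraints and the draws. All constants in $O(\cdot)$ are absolute. A *standard* Gaussian matrix has independent $N(0,1)$ entries. We use three well-known facts.

* **(F1)** If $v$ is a random unit vector in a subspace of dimension $k$ and $z\neq0$ is fixed, then $\Pr(|v^Tz|\ge\theta\|z\|)\le2e^{-k\theta^2/2}$.
* **(F2)** A standard Gaussian matrix with at most $n$ rows and at most $n$ columns has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.
* **(F3)** A standard Gaussian $k\times l$ matrix $G$ with $l\ge k+2$ satisfies $E\,\mathrm{tr}(GG^T)^{-1}=k/(l-k-1)$.

In Lemmas 3.1–3.5 we take $m=m_0$. For $k\ge1$, define the deterministic quantities
$$\varphi_k=\arctan\|p_k\|,\qquad \Gamma_k=\mathrm{diag}(\cos^{d_i-1}\varphi_k),\qquad B_k=(I-\Gamma_k^2)^{1/2}.$$

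**Lemma 3.1.** *On an enlarged probability space there are standard Gaussian $m\times\nu$ matrices $G_k$ and centered Gaussian vectors $\xi_k$, $0\le k\le K$, with the following properties.*

(i) *The $G_k$, the $\xi_k$ and the draws are mutually independent. The covariances of the $\xi_k$ are diagonal, with $\mathrm{Cov}\,\xi_0\preceq I$ and $\mathrm{Cov}\,\xi_k\preceq\sin^2\varphi_k\,B_k^2$ for $k\ge1$.*

(ii) *Put $H_0=G_0$ and $H_k=\Gamma_kH_{k-1}+B_kG_k$. Then each $H_k$ is standard Gaussian, $A_k=H_kP_k$, $c(x_0)=\xi_0$, and*
$$c(x_k)=\cos\varphi_k\,\Gamma_k\big(c(x_{k-1})+A_{k-1}p_k\big)+\xi_k. \tag{3.1}$$

(iii) *We have $G_k(I-P_k)=G_k'(I-P_k)$, where the $G_k'$ are standard Gaussian matrices independent of each other, of $c$ and of the draws.*

*Proof.* Restrict $c$ to $R^\nu$. Since $E\,c_i(x)c_i(y)=(x^Ty)^{d_i}/d_i$, the representation (1.2) holds in every fixed orthonormal basis.

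Take matrices $G_k'$ as in (iii). Let $\mathcal F_k$ be generated by all the draws, by $G_0',\dots,G_k'$, and by the values and first derivatives of $c$ at all points of $S_k$. Then $v_{k+1}$ is $\mathcal F_k$-measurable. For $u\in S_k$ and $w\in S_k^\perp$, write
$$c(u+w)=c(u)+J(u)w+\rho_k(u+w). \tag{3.2}$$
Here $\rho_k$ collects the monomials of degree at least two in $w$.

We claim that, given $\mathcal F_k$, the polynomial $\rho_k$ has the law it would have if $S_k$ were fixed in advance. For $k=0$ this follows from the independence of the coefficients. Suppose it holds for $k$. Conditionally on $\mathcal F_k$, choose an orthonormal basis beginning with $v_0,\dots,v_{k+1}$. In this basis the coefficients of $\rho_k$ are independent. Passing to $\mathcal F_{k+1}$ reveals exactly those of degree at most one in $S_{k+1}^\perp$. The others form $\rho_{k+1}$, which proves the claim.

Apply (3.2), with index $k-1$, to $x_k=\cos\varphi_k\,x_{k-1}+\sin\varphi_k\,v_k$. Homogeneity gives (3.1) with $\xi_k=\rho_{k-1}(x_k)$, and also
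$$A_k=\Gamma_kA_{k-1}P_k+\rho_{k-1}'(x_k)P_k.$$
The entries of $\rho_{k-1}(x_k)$, and its derivatives along an orthonormal basis of $S_k^\perp$, involve disjoint sets of coefficients. Given $\mathcal F_{k-1}$, they are therefore independent centered Gaussians.

At a fixed unit vector, $c_i$ has variance $1/d_i$ and each tangential derivative has variance $1$. Subtracting the contribution of the first two terms of (3.2), we find that the new derivatives in row $i$ have variance $1-\cos^{2d_i-2}\varphi_k$, and that
$$\mathrm{Var}\,\xi_{k,i}=\frac{1-\cos^{2d_i}\varphi_k}{d_i}-\cos^{2d_i-2}\varphi_k\sin^2\varphi_k\le\sin^2\varphi_k\,(1-\cos^{2d_i-2}\varphi_k).$$
Define
$$G_0=A_0+G_0'(I-P_0),\qquad G_k=B_k^{-1}\rho_{k-1}'(x_k)P_k+G_k'(I-P_k).$$
The pair $(G_k,\xi_k)$ is $\mathcal F_k$-measurable. Its law given $\mathcal F_{k-1}$, or given the draws when $k=0$, is a fixed product Gaussian law. This proves (i). Statements (ii) and (iii) follow from the construction. ∎

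**Lemma 3.2.** *Let $0\preceq R\preceq I/\mu$ be fixed and let $z$ be a Gaussian vector.*

(a) *If $z$ has covariance $I$ and any mean, then $\Pr(z^TRz<\frac12\mathrm{tr}R)\le e^{-\mu\,\mathrm{tr}R/11}$.*

(b) *If $z$ is centered, $\mathrm{Cov}\,z\preceq I$ and $s\ge\mathrm{tr}R$, then $\Pr(z^TRz>2s)\le e^{-\mu s/11}$.*

*Proof.* In (b) we may absorb the covariance into $R$. Let $u_i\in[0,1]$ be the eigenvalues of $\mu R$. In the two cases, respectively,
$$Ee^{-\mu z^TRz/2}\le\prod_i(1+u_i)^{-1/2}\le2^{-\mu\,\mathrm{tr}R/2},\qquad Ee^{\mu z^TRz/4}=\prod_i(1-u_i/2)^{-1/2}\le2^{\mu s/2}.$$
Markov's inequality gives both statements. ∎

We shall use the following Schur complement formula twice. If a matrix $X$ has $i$-th row $z^T$ and its other rows form $Y$, then
$$\big[(XX^T+\mu I)^{-1}\big]_{ii}=\frac1{\mu(1+z^TRz)},\qquad R=(Y^TY+\mu I)^{-1}. \tag{3.3}$$

For a given cycle $j$, write $X=\Omega_j^{-1}H_{k_j}$ and $\mu=\mu_j$. For an orthogonal projector $P$ of $R^\nu$, put
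$$Q_P=(XPX^T+\mu I)^{-1},\qquad \tau(P)=\mathrm{tr}\,Q_P+\frac{\mathrm{rank}P-m}{\mu}.$$
If $\hat X$ is the restriction of $X$ to the range of $P$, then $\tau(P)=\mathrm{tr}(\hat X^T\hat X+\mu I)^{-1}$. We measure residuals in the norm given by
$$|w|_P^2=w^TQ_Pw=\min_{y\in\mathrm{range}P}\Big\{\|y\|^2+\frac{\|w-Xy\|^2}{\mu}\Big\}. \tag{3.4}$$

**Lemma 3.3.** *For each $j$, with probability at least $1-2me^{-t_0/11}$, all orthogonal projectors $P$ of rank at least $\nu-t_0/2$ satisfy*
$$\mathrm{tr}\,Q_P\le7b,\qquad \tau(P)\ge b. \tag{3.5}$$

*Proof.* Put $\tau=\tau(I)$ and $\ell=\mathrm{tr}\,\Omega_j^2$, and note that $\mu\tau\ge t_0$. Apply (3.3) to row $i$ of $X$. This row is $h_i^T/\omega_{j,i}$, where $h_i$ is standard Gaussian and independent of the corresponding matrix $R_i$.

By interlacing, $\tau\le\mathrm{tr}R_i\le\tau+1/\mu\le2\tau$. Lemma 3.2 shows that, with the stated probability, $\tau/2\le h_i^TR_ih_i\le4\tau$ for all $i$. Summing (3.3) over $i$ and using $\omega_{j,i}\le1$, we obtain
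$$\frac{\ell}{1+4\tau}\le\mu\,\mathrm{tr}\,Q_I\le\frac{2\ell}{\tau}.$$
Since $\mathrm{tr}\,Q_I\le\tau$, it follows that
$$\mathrm{tr}\,Q_I\le\sqrt{2\ell/\mu}\le6b,\qquad \tau(1+4\tau)\ge\ell/\mu.$$
If $\mu=\ell/(18b^2)$, the last inequality gives $\tau\ge2b$. If $\mu=t_0/(2b)$, the same bound follows from $\mu\tau\ge t_0$.

Finally, $XX^T-XPX^T$ is positive semidefinite of rank at most $t_0/2$. Therefore
$$\mathrm{tr}\,Q_I\le\mathrm{tr}\,Q_P\le\mathrm{tr}\,Q_I+\frac{t_0}{2\mu}\le7b,\qquad \tau(P)\ge\mathrm{tr}\,Q_I+\frac{t_0}{2\mu}\ge\frac\tau2\ge b.\qquad∎$$

The next lemma takes the place of the full rank assumption.

**Lemma 3.4.** *With probability $1-O(1/n)$, for all $j=0,\dots,64L$,*
$$\big|\Omega_j^{-1}c(x_{k_j})\big|_{P_{k_j}}\le\Delta_{j+1}, \tag{3.6}$$
*where the norm is that of cycle $j$.*

*Proof.* We exclude $O(L)$ events, each of probability $O(n^{-2})$, and prove (3.6) by induction on their complement. The probability of each event is estimated without conditioning on earlier success. We first exclude the failure of (3.5) in any cycle.

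*The induction step.* Let $j\ge1$, and write $a=k_{j-1}+1$, $q=k_j$, $\Delta=\Delta_j$ and $\Omega=\Omega_j$. Move $a$ is the composite step, and moves $a+1,\dots,q$ are null space steps.

Suppose that (3.6) holds for $j-1$. Up to sign, the vector (2.4) is the minimizer in (3.4) for that cycle. So it has length at most $\Delta$ and is not replaced by zero. Moreover, $r=c(x_{a-1})+A_{a-1}p_a$ satisfies $\|\Omega_{j-1}^{-1}r\|^2\le\mu_{j-1}\Delta^2$.

Put $E_k=\prod_{l=k+1}^q\cos\varphi_l\,\Gamma_l$. These matrices are diagonal with entries in $[0,1]$. Since $A_{k-1}p_k=0$ for $a<k\le q$, formula (3.1) gives
$$\Omega^{-1}c(x_q)=w+\zeta,\qquad w=\Omega^{-1}E_{a-1}r,\qquad \zeta=\Omega^{-1}\sum_{k=a}^qE_k\xi_k.$$
By (2.3),
$$\|w\|^2\le4\mu\Delta^2. \tag{3.7}$$
We also have the telescoping identity
$$\sum_{k=a+1}^q\Big(\prod_{l=k+1}^q\Gamma_l^2\Big)B_k^2=I-\prod_{l=a+1}^q\Gamma_l^2=\Omega^2. \tag{3.8}$$
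The estimate has three parts.

*(1) The new error.* For $k>a$ we have $\sin^2\varphi_k\le\Delta^2/\kappa$. By (3.8), these moves contribute at most $(\Delta^2/\kappa)I$ to $\mathrm{Cov}\,\zeta$.

For move $a$ we have $\mathrm{Var}\,\xi_{a,i}\le(d_i-1)\Delta^4$ and $E_a^2\preceq I-\Omega^2$. Bernoulli's inequality in (2.2) gives
$$(1-\omega_{j,i}^2)\,\kappa(d_i-1)\Delta^2\le\omega_{j,i}^2. \tag{3.9}$$
So this move also contributes at most $(\Delta^2/\kappa)I$, and $\mathrm{Cov}\,\zeta\preceq(2\Delta^2/\kappa)I$.

The null space steps do not use values of $c$. Hence $X$ and $P_q$ are functions of the draws, the $G_k$, and $\xi_0,\dots,\xi_{a-1}$, and so are independent of $\zeta$. Apply Lemma 3.2(b) with $s=\max\{\mathrm{tr}\,Q_{P_q},7b\}$, noting that $\mu s\ge t_0$. Outside an excluded event,
$$|\zeta|_{P_q}\le\sqrt{28b/\kappa}\;\Delta\le\Delta/4. \tag{3.10}$$

*(2) The old residual.* By (3.8), $X=X_0+G$, where $X_0$ is determined by $H_a$, and $G$ is a standard Gaussian matrix formed from $G_{a+1},\dots,G_q$. In particular, $G$ is independent of $(X_0,w,P_a)$.

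Condition on this triple. Restrict $X$ to the range of $P_a$, and rotate $R^m$ so that $w$ lies along the first axis. The first row $z^T$ of the resulting matrix is Gaussian with covariance $I$, and it is independent of the other rows.

The matrix $R$ in (3.3) satisfies $\mathrm{tr}R\ge\tau(P_a)\ge t_0/(2\mu)$. By Lemma 3.2(a), we may exclude the event $z^TRz<\frac12\mathrm{tr}R$. Then (3.3), (3.5) and (3.7) give
$$|w|_{P_a}^2\le\frac{2\|w\|^2}{\mu b}\le\frac{8\Delta^2}{b}=\frac{\Delta^2}{64}. \tag{3.11}$$

*(3) The directions used in the cycle.* We must pass from $P_a$ to $P_q$. Let $y$ be the minimizer in (3.4) for $|w|_{P_a}$. Then
$$w=(w-Xy)+XP_qy+\sum_{k=a+1}^q(v_k^Ty)Xv_k.$$
For the sum of the first two terms, use $P_qy$ as a trial vector in (3.4). This yields
$$|w|_{P_q}\le|w|_{P_a}+\sum_{k=a+1}^q|v_k^Ty|\;|Xv_k|_{P_q}. \tag{3.12}$$

Fix $k$ with $a<k\le q$. Condition on all the $G_l$ and $\xi_l$, and on the draws before move $k$. This fixes $y$ and $Z_{k-1}$, while $v_k$ is a random unit vector in $Z_{k-1}$. By (F1) and the choice of $t_0$, except with probability $2e^{-4L}$,
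$$|v_k^Ty|\le\frac{\|y\|}{85\kappa^2}\le\frac{|w|_{P_a}}{85\kappa^2}.$$

Next, $H_{k-1}v_k=0$, and Lemma 3.1(iii) gives $G_lv_k=G_l'v_k$ for $l\ge k$. Thus
$$Xv_k=\Omega^{-1}\sum_{l=k}^q\Big(\prod_{h=l+1}^q\Gamma_h\Big)B_lG_l'v_k.$$
Now condition instead on $c$ and the draws. This fixes $v_k$ and $XP_q=\Omega^{-1}A_q$, and hence $Q_{P_q}$. By (3.8), $Xv_k$ is then a centered Gaussian vector with covariance at most $I$. Lemma 3.2(b) and (3.5) give $|Xv_k|_{P_q}\le\sqrt{14b}<85$ outside an excluded event.

The sum in (3.12) has $\kappa^2$ terms, so $|w|_{P_q}\le2|w|_{P_a}\le\Delta/4$. Together with (3.10), this gives $|w+\zeta|_{P_q}\le\Delta/2\le\Delta_{j+1}$.

*The case $j=0$.* Split $c(x_{k_0})=f+f'$, where $f$ is supported on the first $m-\lceil\sqrt n\rceil$ coordinates and $f'$ on the others.

By (3.1), $f$ is a deterministic linear function of the $\xi_k$. It is independent of $X$ and $P_{k_0}$, which depend only on the $G_k$ and the draws. For a coordinate $i$ in the first group, the variance $V_k$ of $c_i(x_k)$ satisfies $V_0\le1$ and
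$$V_k\le\gamma^2\frac{k}{k+1}V_{k-1}+\frac{1-\gamma^2}{k+1},\qquad \gamma=\cos^{d_i-1}\varphi_k.$$
Hence $V_k\le1/(k+1)$, and $V_{k_0}\le1/(\kappa^2L)=\Delta_0^4$.

Inequality (3.9) also holds for $j=0$, and it gives $\omega_{0,i}^2\ge\kappa\Delta_0^2/2=1/(2\sqrt L)$. So $\mathrm{Cov}(\Omega_0^{-1}f)\preceq(2\Delta_0^2/\kappa)I$. As in (3.10), we get $|\Omega_0^{-1}f|_{P_{k_0}}\le\Delta_0/4$.

The last $\lceil\sqrt n\rceil$ equations are independent of $x_{k_0}$. By Lemma 3.2(b), we may assume $\|f'\|^2\le2\lceil\sqrt n\rceil$. Since $\mu_0\ge m/(36b^2\sqrt L)$,
$$|\Omega_0^{-1}f'|_{P_{k_0}}^2\le\frac{\|\Omega_0^{-1}f'\|^2}{\mu_0}=O(L/\sqrt n)\le\frac{\Delta_0^2}{16}.$$
The triangle inequality proves (3.6) for $j=0$. ∎

**Lemma 3.5.** *With probability $1-O(1/n)$, the output of Algorithm RNSA satisfies*
$$\|c(x_K)\|\le n^{-21},\qquad \sigma(x_K)\ge n^{-3}. \tag{3.13}$$

*Proof.* For $j=64L$, inequality (3.6) gives
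$$c(x_K)^T\big(A_KA_K^T+\mu_j\Omega_j^2\big)^{-1}c(x_K)\le2^{-64L}\le n^{-44}.$$
We have $\mu_j\le n$, and by (F2) we may assume $\|A_K\|\le\|H_K\|\le3\sqrt n$. Hence $\|c(x_K)\|^2\le10n^{-43}$, which proves the first bound.

By (F3) and Markov's inequality, $H_KH_K^T\succeq n^{-2}I$ with probability at least $1-1/n$. In that case, interlacing shows that $A_KA_K^T$ has at most $K+1$ eigenvalues below $n^{-2}$. Let the columns of $U$ be orthonormal eigenvectors for its $K+1$ smallest eigenvalues.

Let $W$ consist of the last $t_0$ columns of $J(x_K)$. These columns involve only coefficients that the algorithm never uses. So $W$ is standard Gaussian and independent of $A_K$. By (F2), (F3) and Markov's inequality, with probability $1-O(1/n)$,
$$\|W\|\le3\sqrt n,\qquad U^TWW^TU\succeq n^{-1}I.$$

Write a unit vector $u\in R^m$ as $u_1+u_2$, where $u_1$ is in the range of $U$ and $u_2$ is orthogonal to that range. If $\|u_2\|\ge n^{-2}$, then $\|A_K^Tu\|\ge n^{-3}$. Otherwise,
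$$\|W^Tu\|\ge\tfrac12n^{-1/2}-3n^{-3/2}\ge n^{-3}.$$
Both $S_K^\perp$ and the last $t_0$ coordinate directions lie in $x_K^\perp$. The second bound follows. ∎

**Theorem 3.6.** *Under Assumptions A1 and A2, let $m\le n-2t_0$, where $t_0=O(\log n)$ is defined in Section 2. Then an approximate zero is found with probability $1-O(1/n)$, using $O(\log n)$ evaluations of $c$ and $J$ and $O(n^3\log n)$ further operations.*

*Proof.* If $m<m_0$, append $m_0-m$ independent quadratic equations with distribution (1.2). Run Algorithm RNSA and apply Lemma 3.5. Deleting the added equations neither increases $\|c\|$ nor decreases $\sigma$. There are $O(\log n)$ moves, and each needs one evaluation and $O(n^3)$ further operations. ∎

When $m>m_0$, we run the algorithm repeatedly on the first $m_0$ equations and test each output against all the equations. The opening ensures that the outputs are nearly orthogonal.

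**Theorem 3.7.** *Under Assumptions A1 and A2, let $m_0<m\le n-1$. Make $M=n^{44t_0}=n^{O(\log n)}$ runs of Algorithm RNSA on the first $m_0$ equations, with independent draws. With probability $1-O(1/\log n)$, one of the outputs is an approximate zero of the whole system.*

*Proof.* Call an output *good* if it satisfies (3.13) for the first $m_0$ equations. By Lemma 3.5 and Markov's inequality, at least $M/2$ outputs are good with probability $1-O(1/n)$.

We first bound the inner products of the outputs. The opening ends at
$$u=\frac{v_0+\dots+v_{k_0}}{\kappa\sqrt L}.$$
Given $c$ and the earlier draws, each of these $v_k$ is a random unit vector in a subspace of dimension at least $\sqrt n$. Let $z$, with $\|z\|\le1$, be determined by $c$ and another run. By (F1),
$$\Pr\big(|u^Tz|>\kappa\sqrt L\,n^{-1/8}\big)\le2\kappa^2L\,e^{-n^{1/4}/2}. \tag{3.14}$$
The output has the form $x=\vartheta u+w$, where $w\perp u$ and $\vartheta=\prod_{k>k_0}\cos\varphi_k$. Moreover,
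$$\|w\|^2=1-\vartheta^2\le\sum_{k>k_0}\|p_k\|^2\le(1+\kappa)\Delta_0^2\le2/\sqrt L.$$
For a second output $\hat x=\vartheta\hat u+\hat w$, we have
$$x^T\hat x=\vartheta\,u^T\hat x+\vartheta\,\hat u^Tw+w^T\hat w.$$
Apply (3.14) to the first two terms, and take a union bound over the $e^{O(L^2)}$ pairs of runs. With probability $1-O(1/n)$, all pairs satisfy
$$|x^T\hat x|\le3/\sqrt L. \tag{3.15}$$

Now condition on the first $m_0$ equations and all the draws, assuming that (3.15) holds and that at least $M/2$ outputs are good. The remaining $s=m-m_0\le2t_0-1$ equations keep their original law.

Put $\varepsilon=n^{-21}$. Call a good output $x$ a *hit* if $\sqrt{d_i}\,|c_i(x)|\le\varepsilon$ for all $i>m_0$. Each good output is a hit with the same probability
$$\pi_0\ge\Big(\frac{2\varepsilon e^{-\varepsilon^2/2}}{\sqrt{2\pi}}\Big)^s\ge n^{-22s}.$$
So the number $Y$ of hits has $EY\ge n^{22}/2$.

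At two different outputs, the values of $c_i$ have correlation $(x^T\hat x)^{d_i}$, which is at most $9/L$ in absolute value. Bounding the bivariate normal density by its maximum, we see that both outputs are hits with probability at most
$$\pi_0^2\,e^{s\varepsilon^2}(1-81/L^2)^{-s/2}=\pi_0^2\big(1+O(1/L)\big).$$
Hence $\mathrm{Var}\,Y=O(1/L)(EY)^2$. By Chebyshev's inequality, $Y\ge EY/2$ with probability $1-O(1/L)$.

It remains to control $\sigma$. At a good output $x$, let $J'$ and $J''$ be the restrictions to $x^\perp$ of the first $m_0$ and the last $s$ rows of $J(x)$. In an orthonormal basis, $J''$ is standard Gaussian and independent of the event that $x$ is a hit. Call $x$ *irregular* if $\|J''\|>n$, or if the $s$-th singular value of $J''$ on $\ker J'$ is below $1/n$.

The space $\ker J'$ has dimension $2t_0-1\ge s$. If the singular value is below $1/n$, then some row of the restricted matrix is within $\sqrt s/n$ of the span of the other rows. This has probability at most $s^{3/2}/n$. With (F2), the expected number of irregular hits is therefore $O(L^{3/2}/n)\,EY$. By Markov's inequality, there are fewer than $EY/2$ irregular hits with probability $1-O(L^{3/2}/n)$.

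Thus, with probability $1-O(1/L)$, some hit $x$ is not irregular. At this point,
$$\|c(x)\|\le(1+\sqrt s)\,n^{-21}\le n^{-20}.$$
Given a unit vector $(f',f'')\in R^m$, solve $J'y_1=f'$ with $\|y_1\|\le n^3$. Then solve $J''y_2=f''-J''y_1$ with $y_2\in\ker J'$ and $\|y_2\|\le n(1+n^4)$. The vector $y_1+y_2$ solves the full linear system and has norm at most $n^6$. Hence $\sigma(x)\ge n^{-6}$. ∎

## 4. Local Convergence Rate

We now show that undamped normal steps converge quadratically from any point satisfying (2.1). We use Kellogg's inequality [14]: a real homogeneous polynomial $h$ of degree $d$ satisfies
$$\max_{\|x\|=1}\|\nabla h(x)\|\le d\max_{\|x\|=1}|h(x)|.$$

**Lemma 4.1.** *With probability at least $1-e^{-n}$, the Jacobian $J$ is Lipschitz continuous with constant $n^6$ on the ball $\|x\|\le1+n^{-13}$.*

*Proof.* The unit sphere has a $1/(2d_i)$-net with at most $(1+4d_i)^n$ points. By Kellogg's inequality, the maximum of $|c_i|$ on the sphere is at most twice its maximum on the net. At each net point, $\Pr(|c_i|>n/2)\le2e^{-n^2/8}$. So, with the stated probability, $|c_i|\le n$ on the sphere for all $i$.

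Applying Kellogg's inequality twice and using homogeneity, we get $\|\nabla^2c_i\|\le2d_i^2n\le2n^5$ on the ball. The Lipschitz constant of $J$ is then at most $2\sqrt m\,n^5\le n^6$. ∎

**Theorem 4.2.** *Suppose that the conclusion of Lemma 4.1 holds and that $x$ is an approximate zero. Let $\hat J(z)$ be the restriction of $J(z)$ to $x^\perp$. Then the iteration*
$$z_0=x,\qquad z_{k+1}=z_k-\hat J(z_k)^+c(z_k)$$
*converges to a point $z_*$, with*
$$\|z_k-z_*\|\le n^{-2^k}\qquad(k\ge0).$$
*The point $z_*/\|z_*\|$ solves (1.1), and the Jacobian has full rank there.*

*Proof.* Within distance $n^{-13}$ of $x$, the $m$-th singular value of $\hat J$ is at least $n^{-6}-n^{-7}\ge n^{-6}/2$. Put $e_k=2n^{18}\|c(z_k)\|$, so that $e_0\le2n^{-2}$. As long as the iterates stay in this neighborhood,
$$\|z_{k+1}-z_k\|\le n^{-12}e_k,\qquad \|c(z_{k+1})\|\le\tfrac12n^6\|z_{k+1}-z_k\|^2,$$
and hence $e_{k+1}\le e_k^2$.

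The step lengths therefore sum to at most $4n^{-14}<n^{-13}$. By induction the iterates never leave the neighborhood. They converge to a zero $z_*$ of full rank, and $\|z_k-z_*\|\le2n^{-12}e_k\le n^{-2^k}$. Homogeneity gives the last statement. ∎

**Corollary 4.3.** *Under Assumptions A1 and A2, for every $m\le n-1$ a randomized algorithm finds, with probability $1-O(1/\log n)$, a point for which the conclusion of Theorem 4.2 holds. It uses $n^{O(\log n)}N$ operations. If $D\ge\ln n$ or $m\le n-2t_0$, it uses $N^{O(1)}$ operations.*

*Proof.* Combine Theorems 3.6, 3.7 and 4.2 with Lemma 4.1. Horner's rule evaluates $c$ and $J$ in $O(nN)$ operations. Testing (2.1) takes $O(n^3)$ more. Since $N\ge n$, this proves the general bound and the bound for $m\le n-2t_0$. If $D\ge\ln n$, then $D\ge L$, and
$$N\ge\binom{n-1+L}{L}\ge(n/L)^L\ge n^{L/2}.$$
Hence $n^{O(\log n)}=N^{O(1)}$. ∎

**Remark.** The logarithmic loss in the number of equations arises because the analysis discards each direction after one use. If Theorem 3.6 could be proved with a bounded number of degrees of freedom, the argument of Theorem 3.7 would need only polynomially many runs. We have not proved this, and polynomial time for $m=n-1$ with bounded degrees is not established here. The results concern regular feasible points, not the minimization of an objective over them. The constants are far too large for direct use, so practical choices of $\kappa$ and $\mu_j$ would have to be found by experiment.
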